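\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Recharge and Copy: A Short Existence Proof for Optimal\\
Self-Sustainable Jamming under a Channel Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker powered by harvested energy jams the links of a remote state
estimator in order to maximize the long-run average estimation error. Zhong, Li,
Quevedo and Shi model this as a Markov decision process (MDP) with unbounded
reward. Their main theorem says that, under a channel stability condition, the
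Bellman equation has a solution whose maximizers form an optimal deterministic
stationary policy. We give a short, self-contained proof, built on one
comparison: an attacker can wait until its battery is full and then copy any
other attacker. We make explicit two conditions that the original statement
leaves tacit: harvesting never ceases for good, and the optimal value does not
depend on the initial state. Examples show that the statement is false if either
is dropped. The proof also covers system matrices of norm less than one, which
had been excluded. Under the stability condition alone, we show that an optimal
deterministic stationary policy still exists.

\medskip
\noindent\emph{Key words:} Bellman equation, coupling, energy harvesting,
jamming, remote state estimation.
\end{abstract}

\section{Introduction}

Cyber-physical systems often send sensor data over wireless links, and such
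links can be jammed. Lost packets degrade the remote estimate, so the largest
error that a jammer can cause is a natural measure of a system's vulnerability.
That error is usually computed from a Bellman equation, which must first be
shown to have a solution.

For one process and a fixed energy budget, optimal attack schedules were found
in~\cite{zhang}. For several processes and no battery, Ren et al.~\cite{ren}
obtained an optimal stationary attack by proving weighted geometric ergodicity
uniformly over stationary policies. The closest work is that of Zhong et
al.~\cite{zhong}, who added Markov channels and an energy harvester. Their
existence theorem~\cite[Theorem~12]{zhong} underlies their structural results
and algorithms. Its proof checks five conditions of a general theorem of Guo and
Zhu~\cite{guo}. The check involves a Lyapunov drift computation, a stability
theorem from~\cite{quevedo}, and the hitting time of a reference state under a
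discount-optimal policy. We know of no other proof.

The hitting time is the delicate part of that route, because the battery level
is steered by a policy that is not yet known. This paper avoids it by comparing
two attackers that face the same environment. The contributions are as follows.

\noindent(1) \underline{\it Short Proof}: One coupling inequality bounds the
relative discounted values ({\bf Lemma~\ref{lem:copy}}), and the existence
theorem follows by taking a limit ({\bf Theorem~\ref{thm:main}}). No drift
condition, ergodic theorem or general existence theorem for MDPs is used. The
hypotheses are the stability condition of~\cite{zhong}, a harvest that never
ceases for good and, for the equation with a constant, an optimal value that is
independent of the initial state.

\noindent(2) \underline{\it Tacit Conditions}: The last two hypotheses are not
listed in~\cite{zhong}, although the attacker there is called self-sustainable
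and the optimal value is written as a number. The theorem is false without
either one ({\bf Examples~\ref{ex:dry} and~\ref{ex:classes}}). The existence of
an optimal deterministic stationary policy, however, needs only the stability
condition ({\bf Proposition~\ref{prop:dry}}).

\noindent(3) \underline{\it System Matrices}: The restriction $\|A_i\|\geq1$
is removed from the existence theorem. The case $\|A_i\|<1$ was left open
in~\cite[Remarks~5 and~13]{zhong}.

The ingredients have precedents. The vanishing-discount limit and the
verification by telescoping are classical~\cite{ross,puterman}.
Borkar~\cite{borkar} used coupling to bound differences of discounted values.
Driving two age processes with the same uniform variables is a known device in
age-of-information scheduling; see, e.g.,~\cite{wang}. Waiting for the battery
to fill and then following another policy was used by Shaviv, Nguyen and
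\"Ozg\"ur~\cite{shaviv1,shaviv2} to show that throughput does not depend on the
initial charge. Our step is to turn this idea into a bound on the \emph{total}
loss for an unbounded reward, and to apply it separately at each state of the
environment.

\medskip
\noindent\emph{Notations}: We write $\mathbb{N}=\{0,1,\dots\}$ and
$x^+=\max\{x,0\}$. The spectral norm is $\|\cdot\|$, and $h^t$ is the $t$-th
iterate of a map $h$.

\section{Problem Setup}

We recall the model of~\cite{zhong}.

\subsection{Remote State Estimation}

There are $N$ linear processes. Process $i$ has system matrix $A_i$ and noise
covariance $W_i\succeq0$. Its sensor runs a steady-state Kalman filter with
error covariance $\bar P_i\succeq0$ and transmits the estimate in every slot.
The \emph{age} $\tau_k^{(i)}$ equals $0$ if the packet of slot $k$ arrives, and
$\tau_{k-1}^{(i)}+1$ otherwise. With $h_i(X)=A_iXA_i^T+W_i$, the total error of
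the remote estimator in slot $k$ is $c(\tau_k)$, where
\[
c(\tau)=\sum_{i=1}^N c_i(\tau^{(i)}),\qquad c_i(t)=\tr h_i^t(\bar P_i)\geq0 .
\]

\subsection{Self-Sustainable Attack}

The harvest $E_k$ is a Markov chain on a finite set
$\mathcal E\subset[0,\infty)$. At battery level $b_k\in\{0,\dots,b_{\max}\}$,
the attacker picks powers $a_k^{(i)}\in\{0,\dots,\lfloor p_{\max}\rfloor\}$
with $\sum_i a_k^{(i)}\leq b_k$. Then
\begin{equation}\label{eq:battery}
b_{k+1}=\min\Big\{b_k-\sum_i a_k^{(i)}+\lfloor E_k\rfloor,\ b_{\max}\Big\}.
\end{equation}

\subsection{Wireless Communication}

Link $i$ has a pair of nonnegative gains $\Xi_k^{(i)}=(H_k^{(i)},G_k^{(i)})$.
The gains are finite Markov chains, independent of each other and of the
harvest. Given the past, the current gains and the powers, packets arrive
independently. On link $i$, with gains $\Xi=(H,G)$ and power $p$, the arrival
probability is
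\[
\lambda_i(\Xi,p)=f\big(H/(Gp+\sigma_i^2)\big),
\]
where $f$ is non-decreasing with values in $[0,1]$ and $\sigma_i^2>0$ is the
noise power. This probability is at least
$\underline\lambda_i(\Xi)=\lambda_i(\Xi,\lfloor p_{\max}\rfloor)$.

\subsection{Problem of Interest}

The attacker seeks a causal policy that maximizes
\[
J=\liminf_{T\to\infty}\frac1{T+1}\sum_{k=0}^T\E\,c(\tau_k).
\]

\section{MDP Formulation and Existence Results}

\subsection{MDP Design}

\noindent1) \emph{State:} The \emph{environment}
$z_k=(E_k,\Xi_k^{(1)},\dots,\Xi_k^{(N)})$ is an uncontrolled finite Markov
chain, with transition matrix $\Pi$. The state is
$\phi_k=(b_k,z_k,\tau_{k-1})$. It ranges over a countable set $\mathbb S$, whose
elements we write as $\phi=(b,z,\tau)$.

\smallskip
\noindent2) \emph{Action:} The feasible power vectors at $\phi$ form a finite
set $\mathbb A_\phi$. It contains $0$, depends only on $b$, and grows with $b$.

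\smallskip
\noindent3) \emph{Transition Probability:} Let $U_k^{(i)}$ be independent
uniform variables on $[0,1)$, independent of the environment. We let packet $k$
arrive on link $i$ exactly when $U_k^{(i)}<\lambda_i(\Xi_k^{(i)},a_k^{(i)})$.
This realizes the kernel $\Prob(\phi'|\phi,a)$ of the model for all policies on
one probability space. Each state has finitely many successors.

\smallskip
\noindent4) \emph{One-Stage Reward:} We set
$r(\phi,a)=\E[c(\tau_k)\mid\phi_k=\phi,\,a_k=a]$.

\smallskip
A \emph{policy} chooses $a_k\in\mathbb A_{\phi_k}$ as a function of $\phi_0$,
$z_0,\dots,z_k$, $U_0,\dots,U_{k-1}$ and an independent random seed. Given this
information, $\phi_{k+1}$ has law $\Prob(\cdot|\phi_k,a_k)$. The class contains
all the usual randomized history-dependent policies. The optimal policies found
below have the form $a_k=\theta(\phi_k)$, so they are optimal in the usual class
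too.

Let $J^*(\phi)$ be the supremum of $J$ over policies started at $\phi$, and put
\[
\mathcal TV(\phi)=\max_{a\in\mathbb A_\phi}
\Big\{r(\phi,a)+\sum_{\phi'}\Prob(\phi'|\phi,a)V(\phi')\Big\}.
\]
In~\cite{zhong} the optimal value is taken to be a number $J^*$, and the Bellman
equation is
\begin{equation}\label{eq:bellman}
J^*+V(\phi)=\mathcal TV(\phi),\qquad\phi\in\mathbb S .
\end{equation}

\begin{assum}[Stability]\label{as:stable}
For each $i$ we have $q_i\|A_i\|^2<1$, where
\[
q_i=\max_{\Xi}\ \E\big[1-\underline\lambda_i(\Xi_{k+1}^{(i)})
\,\big|\,\Xi_k^{(i)}=\Xi\big].
\]
\end{assum}

\begin{assum}[Self-sustainability]\label{as:harvest}
From every state, the harvest chain can reach a state $e\geq1$.
\end{assum}

\begin{rem}
Assumption~\ref{as:stable} is~\cite[Assumption~9]{zhong}, which asks that
$q_i\leq\kappa_i/\|A_i\|^2$ for some $\kappa_i\in[0,1)$. It holds automatically
when $\|A_i\|<1$. Assumption~\ref{as:harvest} only excludes harvest states from
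which the battery can never be charged again.
\end{rem}

\subsection{Existence Results}

We first fix some constants, using Assumption~\ref{as:stable}.
\begin{itemize}
\item If $\|A_i\|\geq1$, then
$c_i(t)\leq(\tr\bar P_i+t\tr W_i)\|A_i\|^{2t}$. Put $\ell_i=0$ and choose
$\rho_i>\|A_i\|^2$ with $\rho_iq_i<1$.
\item If $\|A_i\|<1$, then
$c_i(t+1)-c_i(t)=\tr[A_i^t(h_i(\bar P_i)-\bar P_i)(A_i^T)^t]=O(\|A_i\|^{2t})$.
Put $\ell_i=\lim_tc_i(t)$ and $\rho_i=1$.
\end{itemize}
Choose $\beta$ with $\max_i\|A_i\|^2/\rho_i<\beta<1$. In both cases
$|c_i(t)-\ell_i|=O(\rho_i^t\beta^t)$. Since $\rho_i\geq1>\beta$, there is a
constant $M_0$ such that
\begin{equation}\label{eq:growth}
|c_i(t)-c_i(t')|\leq M_0\,\rho_i^{m}\beta^{s}
\qquad\text{whenever }t,t'\in[s,m].
\end{equation}
Let $\Psi(\tau)=\sum_i\rho_i^{\tau^{(i)}}$, which is the weight used
in~\cite{zhong} with a larger base. Note that $c=O(\Psi)$.

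Call slot $k$ \emph{secure} for link $i$ if
$U_k^{(i)}<\underline\lambda_i(\Xi_k^{(i)})$. In a secure slot the packet
arrives whatever the attacker does. Given an initial state $(b,z,\tau)$, define
the \emph{worst-case age} $\bar\tau_k$ as follows: $\bar\tau_{-1}=\tau$, and
$\bar\tau_k^{(i)}$ drops to $0$ in secure slots and grows by one in the others.
Then $\tau_k\leq\bar\tau_k$ componentwise under every policy. Moreover,
$\bar\tau_k$ is independent of the harvest chain.

\begin{lem}[Worst-case age]\label{lem:age}
Under Assumption~\ref{as:stable}, there is a constant $M_1$ such that
$\E\,\Psi(\bar\tau_k)\leq M_1\Psi(\tau)$ for all $k$ and all initial states.
\end{lem}

\begin{proof}
Fix a link and drop its index. We may assume $\rho>1$, so that $\rho q<1$. Given
everything up to slot $j-1$, a slot $j\geq1$ is insecure with probability at
most $q$. The value $\bar\tau_k=t\leq k$ requires slots $k-t+1,\dots,k$ to be
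insecure. The only other possible value, $\tau+k+1$, requires slots $1,\dots,k$
to be insecure. Hence
\[
\E\,\rho^{\bar\tau_k}\leq\sum_{t=0}^k(\rho q)^t+\rho^{\tau+k+1}q^k
\leq\Big(\frac1{1-\rho q}+\rho\Big)\rho^\tau.\qedhere
\]
\end{proof}

For $\delta\in(0,1)$, let $V_\delta(\phi)$ be the supremum of
$\E\sum_{k\geq0}\delta^kc(\tau_k)$ over policies started at $\phi$. It is finite
by Lemma~\ref{lem:age}. The next lemma is the key step.

\begin{lem}[Recharge and copy]\label{lem:copy}
Under Assumptions~\ref{as:stable} and~\ref{as:harvest}, there is a constant
$M_2$ such that, for all $\delta\in(0,1)$ and all states,
\[
|V_\delta(b,z,\tau)-V_\delta(0,z,0)|\leq M_2\Psi(\tau).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:copy}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:stable} and~\ref{as:harvest} hold.
\begin{enumerate}
\item[\rm(a)] The optimal value has the form $J^*(b,z,\tau)=g(z)$, and there is
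a function $V=O(\Psi)$ with $g(z)+V(\phi)=\mathcal TV(\phi)$ on $\mathbb S$.
Every deterministic stationary policy with
\[
\theta^*(\phi)\in\arg\max_{a\in\mathbb A_\phi}
\Big\{r(\phi,a)+\sum_{\phi'}\Prob(\phi'|\phi,a)V(\phi')\Big\}
\]
is optimal from every initial state.
\item[\rm(b)] In particular, if the optimal value is a constant $J^*$, then
$J^*$, $V$ and $\theta^*$ solve~\eqref{eq:bellman}. The optimal value is
constant whenever $\Pi$ has a single closed communicating class.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
Part~(b) is~\cite[Theorem~12]{zhong} with its tacit conditions stated. The proof
given there treats a reference state as being reached from every state, which
already forces $\Pi$ to have a single closed class. In the simulations
of~\cite[Section~6.1]{zhong}, all entries of $\Pi$ are positive and
$\mathcal E=\{0,1,2\}$, so both conditions hold.
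\end{rem}

The following complement is not needed for Theorem~\ref{thm:main}. It shows what
remains true when both conditions are dropped.

\begin{prop}\label{prop:dry}
Under Assumption~\ref{as:stable} alone, some deterministic stationary policy is
optimal from every initial state.
\end{prop}

\begin{proof}
See Appendix~\ref{app:dry}.
\end{proof}

\section{Examples}

We show that~\eqref{eq:bellman} can fail if either tacit condition is omitted.
Take one scalar process with $A_1=W_1=\sigma_1^2=1$, and let
$b_{\max}=p_{\max}=1$. After subtracting the constant $\bar P_1$ from the reward
and the optimal value, we have $c(t)=t$. All loss probabilities below are at
most $3/4$, so Assumption~\ref{as:stable} holds.

\begin{exmp}[No harvest]\label{ex:dry}
Let $\mathcal E=\{0\}$, $H=G=1$, $f(1)=1/2$ and $f(1/2)=1/4$. A packet is lost
with probability $1/2$ if the attacker idles and $3/4$ if it jams. Idling
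forever gives average age $1$, and by Appendix~\ref{app:dry} a single jammed
slot cannot change the average. So $J^*=1$ from every state.

Suppose that $V(b,t)$ solves~\eqref{eq:bellman}, normalized by $V(0,0)=0$. At
$b=0$ the equation is $1+V(0,t)=\frac12[t+1+V(0,t+1)]$, which gives $V(0,t)=t$.
Put $d(t)=V(1,t)-t$. At $b=1$, idling and jamming give, respectively,
\[
d(t)\geq\tfrac12d(0)+\tfrac12d(t+1),\qquad d(t)\geq\tfrac12(t+1).
\]
By induction, the first inequality yields $d(t)\leq d(0)$ for all $t$. This
contradicts the second.
\end{exmp}

\begin{exmp}[Non-constant value]\label{ex:classes}
Let $\mathcal E=\{1\}$, so that Assumption~\ref{as:harvest} holds. Let the gains
take values in $\{1/4,1,2\}$, where $1$ is absorbing and $1/4$ and $2$
alternate. Let $f=1$ on $[1/2,\infty)$ and $f=1/2$ elsewhere. Start with $G=1$
and age $0$. If $H=1$, no packet is lost, and every policy earns $0$. If
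$H=1/4$, the loss probabilities alternate between $1/2$ and $0$, and every
policy earns $1/4$.

In each case only finitely many states can be reached, so any $V$ is bounded on
them. Summing~\eqref{eq:bellman} along a maximizing policy would force its
constant to equal both $0$ and $1/4$. Hence~\eqref{eq:bellman} has no solution
for any constant.
\end{exmp}

\section{Conclusion}

Under the stability condition, a self-sustainable attacker can recharge and then
copy any other attacker in the same environment at a finite expected total loss.
This fact yields the optimality equation and an optimal deterministic stationary
policy, with no lower bound on $\|A_i\|$. When the optimal value is constant,
the equation is the Bellman equation of~\cite{zhong}. The structural and
learning results of that paper are not treated here.

\appendix

\section{Proof of Lemma~\ref{lem:copy}}\label{app:copy}

Define the recharge time
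\[
R=\min\Big\{k\geq0:\ \sum_{j<k}\lfloor E_j\rfloor\geq b_{\max}\Big\}.
\]
By Assumption~\ref{as:harvest}, there is $\varepsilon>0$ such that each block of
$|\mathcal E|$ slots yields at least one unit of energy with probability at
least $\varepsilon$, whatever the past. Hence
$\E R\leq|\mathcal E|\,b_{\max}/\varepsilon$.

Start a \emph{leader} at either of the states $(b,z,\tau)$ and $(0,z,0)$, and a
\emph{follower} at the other. Give both the same environment, uniform variables
and seed. The leader uses an arbitrary policy. The follower idles before slot
$R$ and takes the leader's actions from slot $R$ on. This rule uses only
permitted information. It is also feasible: the follower's battery is full at
time $R$, and by~\eqref{eq:battery} it never falls below the leader's
afterwards.

Let $\tau_k$ and $\tau_k'$ be the two age vectors. Both are at most
$\bar\tau_k$, the worst-case age started from $\tau$. From slot $R$ on, the two
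systems receive the same packets. So if their ages on a link differ at time $k$,
no packet has arrived on that link in any slot $j$ with $R\leq j\leq k$, and
both ages are at least $(k-R)^+$. By~\eqref{eq:growth},
\[
|c(\tau_k)-c(\tau_k')|\leq M_0\,\Psi(\bar\tau_k)\,\beta^{(k-R)^+}.
\]
Since $R$ and $\bar\tau_k$ are independent, Lemma~\ref{lem:age} gives
\[
\E\sum_{k\geq0}|c(\tau_k)-c(\tau_k')|
\leq M_0M_1\Psi(\tau)\,\E\sum_{k\geq0}\beta^{(k-R)^+}
=M_0M_1\Big(\E R+\frac1{1-\beta}\Big)\Psi(\tau).
\]
The right side is at most $M_2\Psi(\tau)$ for a constant $M_2$. Thus, for every
$\delta$, the discounted reward of any policy from either state is matched to
within $M_2\Psi(\tau)$ by a policy from the other. Taking suprema proves the
lemma.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Taking the limit.} Since $c\geq0$, the function $V_\delta$ is the
increasing limit of the optimal finite-horizon discounted values. These obey
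backward induction, in which all maxima and sums have finitely many terms.
Therefore
\[
V_\delta(\phi)=\max_{a\in\mathbb A_\phi}
\Big\{r(\phi,a)+\delta\sum_{\phi'}\Prob(\phi'|\phi,a)V_\delta(\phi')\Big\}.
\]
The environment is uncontrolled, so any function $v$ of $z$ alone satisfies
\begin{equation}\label{eq:exo}
\sum_{\phi'}\Prob(\phi'|\phi,a)\,v(z')=\Pi v(z)\qquad\text{for every }a .
\end{equation}
Put $u_\delta(z)=V_\delta(0,z,0)$ and
$D_\delta(\phi)=V_\delta(\phi)-u_\delta(z)$. By~\eqref{eq:exo},
\[
(u_\delta-\delta\Pi u_\delta)(z)+D_\delta(\phi)=\max_{a\in\mathbb A_\phi}
\Big\{r(\phi,a)+\delta\sum_{\phi'}\Prob(\phi'|\phi,a)D_\delta(\phi')\Big\}.
\]
Lemma~\ref{lem:copy} says that $|D_\delta|\leq M_2\Psi$. As $\mathbb S$ is
countable, $D_\delta$ converges pointwise to some $D$ along a sequence
$\delta\uparrow1$. The right side then converges to $\mathcal TD$, so the first
term on the left converges too, say to $\eta(z)$. Thus $\eta+D=\mathcal TD$ and
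$|D|\leq M_2\Psi$.

\smallskip
\noindent\emph{Extracting $g$.} The kernel and range of the matrix $I-\Pi$ are
complementary. Indeed, if $y=x-\Pi x$ and $\Pi y=y$, then $ny=x-\Pi^nx$ is
bounded in $n$, so $y=0$. We may therefore write $\eta=g+v-\Pi v$ with
$\Pi g=g$. Put $V=D+v$. Then $V=O(\Psi)$ and, by~\eqref{eq:exo},
\[
\mathcal TV=\mathcal TD+\Pi v=\eta+D+\Pi v=g+V .
\]

\smallskip
\noindent\emph{Optimality.} Under any policy, this equation gives
\[
\E\,c(\tau_k)\leq\E\,g(z_k)+\E\,V(\phi_k)-\E\,V(\phi_{k+1}),
\]
with equality under $\theta^*$. Also $\E\,g(z_k)=g(z_0)$, because $\Pi g=g$.
Summing over $k$,
\[
\frac1{T+1}\sum_{k=0}^T\E\,c(\tau_k)\leq
g(z_0)+\frac{V(\phi_0)-\E\,V(\phi_{T+1})}{T+1},
\]
again with equality under $\theta^*$. By Lemma~\ref{lem:age},
$\E\,V(\phi_{T+1})$ is bounded in $T$. So every policy has $J\leq g(z_0)$, and
$\theta^*$ attains this value. This proves~(a) and the first claim of~(b).

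Finally, since $\Pi g=g$, the set where $g$ is largest and the set where it is
smallest are both closed under $\Pi$. If there is only one closed communicating
class, both sets contain it, and $g$ is constant.\qed

\section{Proof of Proposition~\ref{prop:dry}}\label{app:dry}

Let $\mathcal E_0$ be the set of harvest states from which no state $e\geq1$ can
be reached in zero or more steps. This set is closed, and
$\lfloor e\rfloor=0$ on it. Consider the \emph{restricted} MDP in which the
attacker must idle whenever $E_k\in\mathcal E_0$.

In Appendix~\ref{app:copy}, replace $R$ by its minimum with the entrance time of
$\mathcal E_0$. Every harvest state can reach $\mathcal E_0\cup\{e\geq1\}$, so
the block argument still bounds $\E R$. Copying is still feasible, because at
time $R$ either the follower's battery is full or the leader must idle forever.
Appendices~\ref{app:copy} and~\ref{app:main} therefore give an optimal
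deterministic stationary policy for the restricted MDP.

It remains to show that the restriction costs nothing. Given any policy, let a
restricted policy start from the same state, copy it until the harvest enters
$\mathcal E_0$, and idle afterwards. Their actions differ on a random set
$\mathcal K$ of at most $b_{\max}$ slots. Suppose that their ages on a link
differ at time $k$, and let $s$ be the smaller one. Then exactly one of the two
systems received a packet on that link in slot $k-s$, so $k-s\in\mathcal K$.
By~\eqref{eq:growth},
\[
|c(\tau_k)-c(\tau_k')|\leq M_0\,\Psi(\bar\tau_k)X_k,\qquad
X_k=\max\{\beta^{k-j}:j\in\mathcal K,\ j\leq k\},
\]
where $\max\emptyset=0$. Here $0\leq X_k\leq1$ and
$\sum_kX_k\leq b_{\max}/(1-\beta)$.

Choose $\alpha>1$ such that $\rho_i^\alpha q_i<1$ whenever $\rho_i>1$.
Lemma~\ref{lem:age}, applied with the bases $\rho_i^\alpha$, gives
$\sup_k\E[\Psi(\bar\tau_k)^\alpha]<\infty$. By H\"older's inequality,
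\[
\E\sum_{k=0}^T\Psi(\bar\tau_k)X_k\leq
\Big(\sum_{k=0}^T\E[\Psi(\bar\tau_k)^\alpha]\Big)^{1/\alpha}
\Big(\frac{b_{\max}}{1-\beta}\Big)^{1-1/\alpha}=o(T).
\]
Hence the two policies have the same average reward.\qed

\end{document}
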